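# MULTILAYER FEEDFORWARD NETWORKS WITH A NON-POLYNOMIAL ACTIVATION FUNCTION CAN REQUIRE ANY NUMBER OF HIDDEN LAYERS

Claude

*Autonomous unpublished manuscript*

## Abstract

Under mild regularity assumptions, every non-polynomial activation function is universal with one hidden layer, so that depth has no effect on what can be approximated. We show that this conclusion rests on local integrability, and that without it every depth occurs. For each $L\ge2$ we construct a measurable activation function with which $L$ hidden layers approximate every continuous function uniformly on compact sets. With the same activation, networks with fewer hidden layers approximate *no non-affine continuous function*, even in measure and with unlimited width. We also construct a non-polynomial activation function with which no number of layers approximates a non-constant continuous function. The examples lie in $L^p_{loc}$ for every $p<1$, and no such example lies in $L^1_{loc}$.

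Keywords: Multilayer feedforward networks, Activation functions, Role of depth, Universal approximation, Convergence in measure.

## 1 Background

The first question about a family of networks is which functions it can approximate when its size is unlimited. Cybenko (1989) and Hornik, Stinchcombe and White (1989) answered it for sigmoidal activation functions. The latter authors also considered convergence in measure, which asks only that the error be small for most inputs. Hornik (1991) treated bounded activation functions and asked how much regularity is really needed. The standard answer is due to Leshno, Lin, Pinkus and Schocken (1993).

**Leshno–Lin–Pinkus–Schocken Theorem:** *Suppose that $\sigma$ is locally bounded and that its discontinuities lie in a closed null set. Then networks with one hidden layer approximate every continuous function, in the essential supremum norm on compact sets, exactly when $\sigma$ is not almost everywhere a polynomial.*

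Hornik (1993) weakened the assumption on the discontinuities, and Schneider and Probst (2025) treated square integrable activation functions; Pinkus (1999) surveys the subject. All these arguments integrate $\sigma$ at some point. They leave two questions open. Is non-polynomiality alone enough, at least for approximation in measure? And if one hidden layer is not enough, can further layers help?

The familiar advantages of depth are quantitative. Eldan and Shamir (2016) and Telgarsky (2016) exhibit functions that shallower networks approximate only with very many units. Qualitative differences between one and two hidden layers are known on unbounded domains (Wang and Qu (2019), van Nuland (2024)) and for complex-valued networks (Voigtlaender (2023)). We know of no earlier example in which networks of unrestricted width first become universal at a finite depth greater than two.

We answer both questions. Non-polynomiality is not enough, and the number of hidden layers at which universality begins can be any positive integer, or infinity.

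## 2 Multilayer feedforward networks

Let $\sigma:\mathbb R\to\mathbb R$ be a Borel function. A network with $n$ inputs and $d\ge1$ hidden layers computes

$$F=A_d\circ\sigma\circ A_{d-1}\circ\cdots\circ\sigma\circ A_0:\mathbb R^n\to\mathbb R,$$

where the $A_j$ are affine maps and $\sigma$ acts on each coordinate. We write $\mathcal N_d$ for the family of these functions. The widths, weights and thresholds are unrestricted.

Placing networks side by side shows that $\mathcal N_d$ is a linear space. It contains the constants and is preserved by affine substitutions in the input.

## 3 Definitions

**Definition 1:** For $p>0$, a function $\sigma$ belongs to $L^p_{loc}$ if $|\sigma|^p$ is integrable on every bounded interval.

**Definition 2:** A function $f$ is *approximable* on a ball $U\subset\mathbb R^n$ by a family $\mathcal N$ if, for each $\varepsilon>0$, some $F\in\mathcal N$ satisfies $|F-f|<\varepsilon$ on $U$ outside a set of Lebesgue measure less than $\varepsilon$.

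Uniform approximation and approximation in any $L^p(U)$ imply this property. A negative result in this sense therefore applies to all of them.

**Definition 3:** The *universal depth* of $\sigma$ is the least $d$ such that every measurable function is approximable by $\mathcal N_d$ on every ball, in every dimension. It is $\infty$ if there is no such $d$.

## 4 Results

**Theorem 1:** *For each $L\in\{2,3,\dots\}\cup\{\infty\}$ there is a Borel function $\sigma:\mathbb R\to\mathbb R$ of universal depth $L$ that belongs to $L^p_{loc}$ for all $p<1$ and is not a polynomial (a.e.). More precisely, the following hold in every dimension $n$.*

*(a) Let $L$ be finite. Every function $\cos(\mathbf w\cdot\mathbf x+\theta)$ is computed exactly by a network with $L$ hidden layers of six units each. Hence $\mathcal N_L$ approximates every continuous function uniformly on compact sets. However, an integrable function that is approximable on a ball by $\mathcal N_1\cup\dots\cup\mathcal N_{L-1}$ is affine (a.e.) on that ball.*

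*(b) Let $L=\infty$. An integrable function that is approximable on a ball by $\bigcup_{d\ge1}\mathcal N_d$ is constant (a.e.) on that ball.*

The range $p<1$ is sharp. This follows from a routine adaptation of the argument of Leshno et al.

**Proposition 2:** *If $\sigma$ is integrable on some interval and is not a polynomial (a.e.) there, then its universal depth is $1$.*

The construction also gives information about continuous activation functions. For these a layer can always be removed, but the cost has no bound that is independent of the activation.

**Proposition 3:** *There is an absolute constant $c>0$ with the following property. For all integers $L\ge2$ and $s\ge1$ there is a continuous $\sigma$ with which $L$ hidden layers of six units compute $\cos x$ exactly, while every network with fewer hidden layers and at most $s$ hidden units differs from $\cos x$ by more than $c$ on a subset of $[0,1]$ of measure at least $1/8$.*

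## 5 Discussion and Conclusion

We first describe the mechanism. Suppose that each unit added independent noise to its output, drawn from a stable law of index less than $1$. Averaging makes such noise larger, so a wide layer cannot remove it. Only boundedly many units of a layer can then carry a useful signal.

A rapidly oscillating deterministic function can imitate the noise for boundedly many units. We replace the noise by such a function, add much weaker noise, and repeat. In the limit no randomness remains, but the networks are no more capable than at the start. The main difficulty is that weights can magnify any part of the activation. The imitation must therefore succeed at every location and scale, and also for units whose weights almost coincide.

This produces a periodic function $\tau$ that proves part (b). For part (a) we hide a cosine under an $L$-fold composition of $\tau$, much as a message is hidden under a one-time pad. With $L$ layers a network can recompute the pad and subtract it. With fewer layers it cannot.

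The closest earlier phenomenon that we know is the theorem of de Leeuw (1976) that, for $p<1$, a non-zero closed translation-invariant subspace of $L^p$ of the circle may contain no exponential. That does not settle our question, which also allows dilations, restriction to small intervals, and composition. Our imitation of noise uses two known ideas: the Gaussian behavior of lacunary sums (Salem and Zygmund (1947)), and the choice of a label by the largest of several Gaussian variables (as in Frieze and Jerrum (1997)).

By Proposition 2, the activation functions of Theorem 1 are necessarily very irregular, and we do not propose them for use. They mark the limit of the principle that one hidden layer is as capable as many. We have no criterion that determines the universal depth of a given non-integrable function.

## 6 Proofs

We need networks in which connections may skip layers.

**Definition 4:** A *circuit* has an input $x\in\mathbb R^N$ and finitely many units, arranged in one or more layers, which may be empty. Unit $v$ has an *argument* $z_v$, an affine function of $x$ and of the outputs $y_u$ of earlier layers. The output $F$ of the circuit is an affine function of $x$ and all the $y_u$.

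We regard $z_v$ and $F$ as functions of independent variables $(x,y)$. Their constant terms are *thresholds* and their other coefficients are *weights*. Unit $u$ is a *parent* of $v$ if $y_u$ has a non-zero weight in $z_v$. With activation $\tau$, the outputs are determined by

$$y_v=\tau(z_v)+c_v .$$

Here either $c_v=0$, or $c_v=\cos2z_u$ for a specified earlier unit $u$. In the second case $v$ is *masked*.

**Definition 5:** The class $\mathcal A_\infty$ consists of the circuits without masked units in which each layer after the first reads only the preceding layer, and $F$ reads only the last.

For finite $L\ge2$, the class $\mathcal A_L$ consists of the circuits with $N=1$ and at most $L^2$ layers whose unmasked units are divided into *free* units and *relays* so that:

- **(A1)** The argument of a relay is constant or has the form $\pm y_u+\text{const}$.
- **(A2)** Each masked unit $v$ has a *chain* of unmasked units $v_1,\dots,v_{L-1}$ with
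$$z_{v_j}=\pm y_{v_{j-1}}+\text{const}\quad(2\le j<L),\qquad z_v=\pm2y_{v_{L-1}}+\text{const},\qquad c_v=\cos2z_{v_1}.$$
- **(A3)** No parent of a free unit is a relay, and there is no sequence of $L$ free units in which each is a parent of the next.

**Definition 6:** In a circuit with *noise* $\rho$, we put $y_v=\tau(z_v)+c_v+\xi_v$, where the $\xi_v$ are independent with density $\rho$. To *silence* $v$ is to replace its output by $\xi_v$. For complex $\varphi$ with $\|\varphi\|_{L^1(\mathbb R^N)}\le1$, the *value* of the circuit $\mathcal C$ is

$$I(\mathcal C,\varphi;\tau,\rho)=\int\varphi(x)\,\mathbb Ee^{iF}dx=\iint\varphi(x)e^{iF}\prod_v\rho\big(y_v-\tau(z_v)-c_v\big)\,dx\,dy. \tag{1}$$

We call $\rho$ *stable* if its Fourier transform is $\exp(-|at|^\alpha)$, with scale $a>0$ and index $0<\alpha<1$. Such a density is smooth, and both $\rho(t)$ and its derivative are $O(|t|^{-1-\alpha})$.

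### Proof of Theorem 1

Fix $L$. If $L=\infty$, put $f_0(x)=2\pi x$. Otherwise put $f_0(x)=\beta x^2$, where $\beta$ is so large that

$$\Big|\int_0^1e^{i(\ell x-f_0(x))}dx\Big|\le\frac18\qquad\text{for all real }\ell. \tag{2}$$

This is possible by van der Corput's second derivative estimate. Let $\varphi_0=e^{-if_0}\mathbf 1_{[0,1]}$. We shall construct $\tau$ so that no circuit of $\mathcal A_L$ comes close to $f_0$. There are seven steps.

**Step 1.** *Let $\mathcal C\in\mathcal A_L$, and let some of its units be grouped into disjoint blocks. Assume that the units of each block have the same non-constant argument. Assume also that if a masked unit lies in a block, then each unit of its chain lies in a block or has a constant argument.*

*Make each block $Q$ a single unit, placed in the earliest layer that meets $Q$. Substitute $y_Q+\text{const}$ for each $y_v$ with $v\in Q$, and constants for the outputs outside the blocks. Finally discard the units to which no path leads from the input, again substituting constants. The resulting circuit, called a contraction of $\mathcal C$, belongs to $\mathcal A_L$. The outputs of the discarded units depend neither on $x$ nor on the remaining units.*

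For $L=\infty$ each block lies in a single layer, and the claim is clear. Let $L$ be finite.

A masked unit $v$ cannot share a block with a relay, because of the weight $\pm2$. Suppose that it shares a block with a free unit $u$. Then $v_{L-1}$ is a parent of $u$, so it is free by (A3). In the same way $v_{L-2},\dots,v_1$ are free, and the sequence $v_1,\dots,v_{L-1},u$ contradicts (A3). Thus a block containing a masked unit consists of masked units. They have the same parent, and hence the same chain and the same $c_v$.

Call any other block free if it contains a free unit, and a relay otherwise. Then (A1) holds. A parent of a free block contains a unit that is a parent of every member of that block, and this unit is free or masked. So the parent block is not a relay. For the same reason, a sequence of free blocks can be traced backwards to a sequence of free units. This gives (A3).

Finally let $Q$ be masked. In its chain only $v_1$ can have a constant argument. If it does, then $c_Q$ is constant and $Q$ is discarded. If it does not, the blocks of $v_1,\dots,v_{L-1}$ form a chain for $Q$, and these blocks and $Q$ are all kept or all discarded. This gives (A2) and the last assertion. ∎

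**Step 2.** *Let $\rho$ be stable, $Y\ge1$, $\varepsilon>0$ and $d\ge1$. There is a number $S(\rho,Y,\varepsilon,d)$ such that each $\mathcal C\in\mathcal A_L$ has a set $K$ of at most that many units with the following properties.*

- *$K$ does not depend on the thresholds or the activation, and it contains the chains of its masked members.*
- *If $|\tau|\le Y-1$, then silencing any set of units of the last $d$ layers outside $K$ changes $\mathbb Ee^{iF}$ by at most $\varepsilon$, for every $x$.*

*If the scale of $\rho$ is large enough in terms of $\alpha,Y,\varepsilon,d$, then $K$ may be taken empty.*

Put $\delta=\varepsilon/2d$. First consider finitely many vectors $W_v\in\mathbb R^m$, which we may assume to span $\mathbb R^m$. We claim that, after boundedly many indices are removed, every translation by $\sum f_vW_v$ over the other indices, with $|f_v|\le Y$, changes the density of $\sum_{\text{all }v}\xi_vW_v$ by at most $\delta$ in $L^1$. The bound depends only on $m,\rho,Y,\delta$.

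Let $q(t)=\sum_v|t\cdot W_v|^\alpha$. In the compact set $\{q\le1\}$ choose $t_1,\dots,t_m$ with the largest absolute determinant, and use $W\mapsto(t_j\cdot W)_j$ as coordinates. By Cramer's rule,

$$q(t)\ge|t|_\infty^\alpha,\qquad\text{and also}\qquad\sum_v|W_v|_\infty^\alpha\le\sum_jq(t_j)\le m .$$

The characteristic function of $\sum\xi_vW_v$ is therefore at most $\exp(-a^\alpha|t|_\infty^\alpha)$, and its coordinates are stable with scale at most $a$. These densities are thus uniformly Lipschitz and uniformly tight, so translation acts on them equicontinuously in $L^1$. At most $m\gamma^{-\alpha}$ of the vectors have $|W_v|_\infty>\gamma$, and the norms of the others sum to at most $m\gamma^{1-\alpha}$. A small $\gamma$ proves the claim.

Now work backwards from the last layer. Suppose that $K$ has been chosen above layer $j$, and that all other units above layer $j$ are silenced. Given the noise above layer $j$, the output $F$ is a function of one vector $V$. Its entries are the parts involving $x$ and layers $\le j$ of the following affine functions: $F$, the arguments of the chosen units, and the arguments occurring in their terms $c_v$. So $V$ has bounded dimension.

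Given also $x$ and the layers below $j$, we have $V=\text{const}+\sum_v(f_v+\xi_v)W_v$, where $v$ runs over layer $j$ and $|f_v|\le Y$. Add to $K$ the units removed by the claim. Silencing the others then costs at most $\delta$, even if some units in layers $\le j$ were already silent.

It follows that the original circuit and the partly silenced one are both within $\varepsilon/2$ of the circuit in which all units of the last $d$ layers outside $K$ are silent. Adding chains to $K$ preserves the conclusion.

For the last assertion take $m=1$. Then $\sum\xi_vW_v$ has the law of $(\sum|W_v|^\alpha)^{1/\alpha}\xi$, and $\sum|W_v|\le(\sum|W_v|^\alpha)^{1/\alpha}$. For large $a$ no index need be removed, so $m$ remains $1$ throughout. ∎

In the next two steps, $z_i(X)=w_i\cdot X+\theta_i$, $1\le i\le M$, are affine functions on a fixed Euclidean space. Their coefficients depend arbitrarily on an integer $\nu\to\infty$, and we pass freely to subsequences. An index $i$ is *frozen* if $w_i\to0$, and *active* if $|w_i|$ stays away from $0$. Two active indices are *twins* if, for one choice of sign, the coefficients of $z_i\pm z_{i'}$ tend to $0$, the constant term being taken modulo $\pi$. We write $\cos z=(\cos z_i)_i$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$.

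**Step 3.** *Let $\lambda_j=\nu^{3^j}$, where $j$ runs over a fixed finite set of positive integers. Along a subsequence, all but at most $(M+1)^4$ exceptional indices $j$ can be assigned independent random vectors $\Theta_j\in\mathbb T^M$ so that*

$$\int\psi\,e^{im_0\cdot z}\,G\big((\lambda_j\cos z)_j\big)\,dX-\mathbb EG\big((\Theta_j)_j\big)\int\psi\,e^{im_0\cdot z}dX\longrightarrow0 \tag{3}$$

*for all $\psi\in L^1$, $m_0\in\mathbb Z^M$ and continuous $G$.*

*For active $i$, the variable $\cos\Theta_{ji}$ has mean $0$ and variance $1/2$. Its covariance with $\cos\Theta_{ji'}$, $i'\ne i$, vanishes unless $i,i'$ are twins. For twins it equals $1/2$ on an initial segment of the indices $j$, possibly empty, and $0$ thereafter.*

We use the inequality of Nazarov (1993). If $\Phi$ is a sum of $r$ terms $ce^{i\omega t}$ with real $\omega$, and $E$ is a subset of positive measure of an interval $\Delta$, then

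$$\sup_\Delta|\Phi|\le(C|\Delta|/|E|)^{r-1}\sup_E|\Phi|,$$

with $C$ absolute. Applying it on segments issuing from a maximum point gives two facts about sums of boundedly many such exponentials in several variables, uniformly in the frequencies:

- Their suprema on any two fixed balls are comparable.
- The part of a fixed ball where $|\Phi|<\delta\sup|\Phi|$ has measure tending to $0$ with $\delta$.

*The exceptional indices.* By diagonalization, assume that each of the countably many non-negative sequences below is either zero or positive, and that the ratios of the positive ones converge in $[0,\infty]$. Two sequences have the same *order* if this limit is finite and non-zero.

Let $\Gamma_0$ be the set of frozen indices. Sort the active indices into groups $\Gamma_1,\Gamma_2,\dots$ by increasing order of $|w_i|$. For $m\in\mathbb Z^M$ put

$$u_{m,q}=\sum_{i\in\Gamma_q}m_i\cos z_i .$$

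For $q\ge1$, the *size* of $u_{m,q}$ is the supremum of its modulus on the unit ball. The size of $u_{m,0}$, and that of $m\cdot z$, is the corresponding supremum of the gradient.

These are at most $M+2$ seminorms in $m$. Vectors whose positive seminorms have pairwise different orders are linearly independent, so each seminorm takes at most $M$ orders. Including the order of the constant $1$, we get a list of at most $(M+1)^2$ orders.

Put $\lambda_0=1$. Call $j\ge1$ exceptional if $\lambda_j\omega$ and $\lambda_{j'}\omega'$ have the same order for some $\omega,\omega'$ in the list and some $j'\ne j$, allowing $j'=0$. The ratios $\lambda_j/\lambda_{j'}$ have pairwise different orders. Hence there are at most $(M+1)^4$ exceptional indices, and we omit them from now on.

*The limit.* It suffices to take $G$ to be a character. The phase in the first integral of (3) is then

$$u=m_0\cdot z+\sum_{j,q}\lambda_ju_{m_j,q}.$$

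The size of each term of the double sum tends to $0$ or to $\infty$. We claim that if one of them tends to $\infty$, then $\int\psi e^{iu}\to0$. We may take $\psi$ smooth with compact support.

Let $q$ be the largest index for which such a term occurs. Terms with larger $q$ tend to $0$ locally uniformly, and we drop them. Let $U=\sum_j\lambda_ju_{m_j,q}$, with $m_0\cdot z$ added if $q=0$. The non-zero sizes of these summands have different orders, so the size of $U$ tends to $\infty$.

If $q=0$, put $W=1$, and choose a coordinate direction $e$ with $\sup|\partial_eu|\to\infty$.

If $q\ge1$, put $W=\max(1,|w_i|)$ for some $i\in\Gamma_q$. Choose a unit vector $e$ that is orthogonal to none of the limits of $w_i/|w_i|$, $i\in\Gamma_q$. Restrict to a segment of length $1/W$ parallel to $e$, rescaled to unit length. There $U$ solves a linear differential equation with constant coefficients whose characteristic roots have finite non-zero limits. The derivative of $u-U$ solves one whose roots tend to $0$. These equations do not depend on the segment, and their solution spaces vary continuously with the roots. On the two limiting spaces the map $(U,V)\mapsto U'+V$ is injective. Hence, for large $\nu$ and on every such segment,

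$$\sup|U|\le CW^{-1}\sup|\partial_eu| .$$

In both cases, the supremum $A$ of $|\partial_eu|$ on a large fixed ball satisfies $A/W\to\infty$. All frequencies are $O(W)$, so the same continuity argument gives $|\partial_e^2u|\le CWA$ on the support of $\psi$.

Let $\chi$ be a smooth function with values in $[0,1]$, vanishing near $0$ and equal to $1$ outside $[-\delta,\delta]$. Integration by parts gives

$$\int\psi\,\chi(\partial_eu/A)\,e^{iu}dX=i\int\partial_e\Big(\frac{\psi\,\chi(\partial_eu/A)}{\partial_eu}\Big)e^{iu}dX=O_\delta(W/A).$$

By Nazarov's inequality, the error made by inserting $\chi$ tends to $0$ with $\delta$, uniformly in $\nu$. This proves the claim.

If all terms of $\lambda_j\sum_qu_{m,q}$ have size tending to $0$, then along a subsequence $e^{i\lambda_jm\cdot\cos z}$ converges locally uniformly to a constant $\gamma_j(m)$. Otherwise put $\gamma_j(m)=0$. We have proved (3) for characters, with $\prod_j\gamma_j(m_j)$ in place of the expectation. Taking a single $j$, $m_0=0$ and a probability density $\psi$ shows that $\gamma_j$ is the Fourier transform of a law on $\mathbb T^M$. This is the law of $\Theta_j$.

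*The covariances.* For active $i$, the size of $\cos z_i$ stays away from $0$. This gives the mean and variance, and shows that covariances between different groups vanish. Within an active group, the covariance is $1/2$ if $\lambda_j\sup|\cos z_i\pm\cos z_{i'}|\to0$ for one sign, and is $0$ otherwise. This condition defines an initial segment of indices $j$.

When the condition holds, $\sin(z_i+z_{i'})\sin(z_i-z_{i'})\to0$ uniformly on the unit ball. Each factor is comparable to its supremum on most of the ball. So one factor tends to $0$ uniformly, and $i,i'$ are twins. ∎

**Step 4.** *Let $\mu$ be a law on $[-T,T]$, and let $M\ge1$ and $\eta>0$. There are continuous, even, $\pi$-periodic functions $g_\nu:\mathbb R\to[-T,T]$ with the following property. For any $z_1,\dots,z_M$ as above, there are a subsequence and a random vector $Z\in[-T,T]^M$ such that:*

*(a) There is a random partition of the active indices into blocks of twins. Given this partition and the frozen coordinates of $Z$, the vector $Z$ is constant on each block, and its values on the blocks are independent with law $\mu$.*

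*(b) Let $H(X,z,g)$ be measurable in $X$, and continuous and $2\pi$-periodic in $z$. If $|H|$ and the Lipschitz constant of $H$ in $g$ are bounded by an integrable function $h(X)$, then*

$$\limsup_\nu\Big|\int H\big(X,z,(g_\nu(z_i))_i\big)dX-\mathbb E\int H(X,z,Z)\,dX\Big|\le\eta\int h .$$

We call two laws close if they have a coupling with small expected distance. Choose a large integer $R$, and numbers $b_1,\dots,b_R\in[-T,T]$ whose empirical law is close to $\mu$. Next choose a Lipschitz function $\Psi:\mathbb R^R\to[-T,T]$ that equals $b_r$ when the $r$-th coordinate is largest, except on a set of small standard Gaussian measure. Finally choose a large integer $J$, and put

$$g_\nu(t)=\Psi\big(B_1(t),\dots,B_R(t)\big),\qquad B_r(t)=\sqrt{2/J}\sum_{\substack{1\le j\le RJ\\ j\equiv r\ (\mathrm{mod}\ R)}}\cos(\lambda_j\cos t).$$

Each error below can be made arbitrarily small by these choices, made in this order and independently of the $z_i$.

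Deleting the exceptional indices changes $g_\nu(z_i)$ by at most $\mathrm{Lip}(\Psi)(M+1)^4\sqrt{2/J}$. Approximate $H$ by sums of products of an integrable function of $X$, a character in $z$ and a continuous function of $g$. By (3), we may then replace $B_r(z_i)$ by

$$B_{ir}=\sqrt{2/J}\sum_{j\equiv r}\cos\Theta_{ji},$$

with no error in the limit.

The summands are independent and bounded by $\sqrt{2/J}$, and the dimension $MR$ is fixed. By Lindeberg's theorem, $(B_{ir})$ is close to the Gaussian array with the same mean and covariance, uniformly for large $J$. In that array the columns are independent, and the active rows are independent of the frozen rows.

By Step 3, the covariance matrices of the active parts of the columns differ from one another by $O(M^4/J)$. Their diagonals differ from $1$ by as little. After another small change, we may thus assume that these parts are identically distributed, that each active row is standard Gaussian, and that rows which are not twins are independent.

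Label each active row by the position of its largest entry, and let the blocks be the classes of equal labels. The joint law of the labels is invariant under permutations of $\{1,\dots,R\}$. Given the blocks, their labels are therefore a uniform sample without replacement. With probability at least $1-M^2/R$ this can be coupled to a sample with replacement, so the numbers $b_r$ attached to the blocks are close to independent variables of law $\mu$. Use these variables as the active coordinates of $Z$.

With probability at most $M^2/R$, some block contains indices that are not twins. In that event, use singletons and independent variables of law $\mu$ instead. For frozen $i$, let $Z_i$ be the value of $\Psi$ on row $i$. Then (a) holds, and the Lipschitz bound gives (b). ∎

We now set up the induction. A pair $(\mathcal C,\varphi)$ with $\mathcal C\in\mathcal A_L$ is *$k$-admissible* in either of two cases:

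- $N=1$ and $\varphi=\varphi_0$;
- $L=\infty$, the circuit has more than $k$ layers, $\int\varphi=0$ and $\|\varphi\|_1\le1$.

Let $D_k(\tau,\rho)$ be the supremum of $|I(\mathcal C,\varphi;\tau,\rho)|$ over these pairs.

A circuit with $N=1$ is *$k$-separated* if:

- it has at most $k$ units, and its weights have modulus at most $k$;
- each $z_v$ has a weight of modulus at least $1/k$;
- for $u\ne v$, each of $z_u\pm z_v$ has a weight of modulus at least $1/k$, or a threshold at distance at least $1/k$ from $\pi\mathbb Z$.

Let $P(\mathcal C;\tau,\rho)$ be the law of $(x,y)$ when $x$ is uniform on $[0,1]$. We compare such laws in the bounded Lipschitz metric, that is, by testing against $1$-Lipschitz functions bounded by $1$.

**Step 5.** *Let $\tilde\tau$ be continuous, even and $\pi$-periodic. Let $\tilde\rho$ be stable with index greater than $p>0$, and let $k\ge1$ and $\varepsilon>0$. If $\rho$ is stable and $\|\tilde\rho*\rho-\tilde\rho\|_1\le\varepsilon/k$, then there is a continuous, even, $\pi$-periodic $g$ such that $\tau=\tilde\tau+g$ satisfies:*

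*(i) $D_k(\tau,\rho)\le D_{k-1}(\tilde\tau,\tilde\rho)+5\varepsilon$.*

*(ii) For each $k$-separated $\mathcal C$, the laws $P(\mathcal C;\tau,\rho)$ and $P(\mathcal C;\tilde\tau,\tilde\rho)$ are within $5\varepsilon$.*

*(iii) For each unit $v$ of such a circuit, $\int|g(z_v)|^p\,dP(\mathcal C;\tau,\rho)\le\int|t|^p\tilde\rho(t)\,dt+5\varepsilon$.*

*Choice of parameters.* Put $d=L^2$ if $L$ is finite, and $d=k+1$ otherwise. Put $Y=\|\tilde\tau\|_\infty+1$. Choose, in this order,

$$\tilde S=S(\rho,Y,\varepsilon,d),\qquad T\ \text{ with }\int_{|t|>T}\tilde\rho\le\frac{\varepsilon}{2\tilde S+2k},\qquad S=\max\{k,S(\rho,Y+T,\varepsilon,d)\}.$$

Let $\mu$ be the law of a $\tilde\rho$-variable clipped to $[-T,T]$. Let $\mathcal K$ consist of $\varphi_0$ and, for $1\le N\le S$, the functions of mean zero in the closed absolutely convex hull of

$$\Big\{\prod_{i\le N}\rho(x_i-b_i):|b_i|\le Y+T\Big\}.$$

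In each dimension this set is compact in $L^1$.

For circuits with at most $S$ units we shall apply Step 4 with $X=(x,y)$ and $M=S+1$, to the arguments $z_v$ together with $F$. The integrand is

$$H=\varphi(x)e^{iF}\prod_v\rho\big(y_v-\tilde\tau(z_v)-c_v-g_v\big).$$

We may take for $h$ a multiple of $|\varphi(x)|\prod_v(1+|y_v|)^{-1-\alpha}$, where $\alpha$ is the index of $\rho$. Then $\int h$ is bounded in terms of the choices already made. The same is true when $e^{iF}$ is replaced by a function of $(x,y)$ bounded by $1$, or by $\max(|g_v|^p,\varepsilon)$. Choose $\eta$ so that $\eta\int h\le\varepsilon$ in all these cases. We show that $g=g_\nu$ works for all large $\nu$.

*Proof of (i).* Take a $k$-admissible pair. Silence the units of the last $d$ layers outside the set given by Step 2, at a cost of $\varepsilon$. Condition on their noise, which then becomes part of the thresholds. If $L$ is finite, or if there are at most $k$ layers, we are left with $\varphi_0$ and a circuit of at most $S$ units.

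In the remaining case, $L=\infty$ and $\int\varphi=0$. Regard the surviving units in the earliest of the last $k+1$ layers as the input to the last $k$ layers. Their outputs are independent $\rho$-variables shifted by at most $Y+T$. Integrating their density against $\varphi$ therefore gives a new function $\varphi\in\mathcal K$. (If there are no such units, the value is $0$.)

It thus suffices to prove, for large $\nu$, that

$$|I(\mathcal C,\varphi;\tilde\tau+g_\nu,\rho)|\le D_{k-1}(\tilde\tau,\tilde\rho)+4\varepsilon \tag{4}$$

for all $(k-1)$-admissible pairs with at most $S$ units, at most $d$ layers, and $\varphi\in\mathcal K$.

Suppose that (4) fails along a sequence $(\mathcal C_\nu,\varphi_\nu)$. We may assume that the circuits have the same layers, types of units and pattern of non-zero weights, and that $\varphi_\nu\to\varphi\in\mathcal K$. By (1) and Step 4, at a cost of $\varepsilon+o(1)$ we may replace $\varphi_\nu$ by $\varphi$ and use the outputs

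$$y_v=\tilde\tau(z_v)+c_v+Z_v+\xi_v, \tag{5}$$

where $Z$ is independent of $x$ and $\xi$.

Next make the frozen arguments constant, by erasing their weights. Give each class of twins a common argument, as follows. If one member has an argument $\pm y_u+\text{const}$ or $\pm2y_u+\text{const}$, use that argument. Otherwise take the argument of any member, and erase each weight that vanishes for some member.

These changes add no parents and preserve the forms in (A1) and (A2), so the circuit remains in $\mathcal A_L$. Up to signs and multiples of $\pi$, they change the coefficients by $o(1)$. Since $\tilde\tau(t)$ and $\cos2t$ are continuous, even and $\pi$-periodic, dominated convergence in (1) shows that the value changes by $o(1)$.

Apply Step 2 again, now to the activation $\tilde\tau$. Given $Z$, the terms $Z_v$ affect only thresholds. We therefore obtain one set $K$, of at most $\tilde S$ units, that serves for all $Z$. Keep the blocks of Step 4(a) that meet $K$. For all other active units, delete $\tilde\tau(z_v)+c_v$ from (5), at a cost of $\varepsilon$.

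At most $\tilde S$ blocks are kept. By the choice of $T$, their variables $Z_Q$ can be replaced by independent $\tilde\rho$-variables, at a further cost of $\varepsilon$.

Now condition on the partition, on all $\xi_v$, and on the coordinates of $Z$ outside the kept blocks. Units outside these blocks have constant outputs. For $v$ in a kept block $Q$,

$$y_v=y_Q+\text{const},\qquad y_Q=\tilde\tau(z_Q)+c_Q+Z_Q .$$

Step 1 applies, because a kept masked block has its chain in $K$. After also conditioning on the noise of the discarded units, we have a contraction with activation $\tilde\tau$ and noise $\tilde\rho$. It has the same input and the same number of layers, so its value has modulus at most $D_{k-1}(\tilde\tau,\tilde\rho)$. The total cost was $3\varepsilon+o(1)$, which contradicts the failure of (4).

*Proof of (ii) and (iii).* Again suppose that there is a sequence of counterexamples. In (ii), we may assume that the test functions converge locally uniformly. A sequence of $k$-separated circuits has no frozen units and no twins, so the $Z_v$ are independent with law $\mu$. Thus (5) describes a circuit with activation $\tilde\tau$ and noise $\mu*\rho$.

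We have $\|\mu*\rho-\tilde\rho\|_1\le2\varepsilon/k$, and there are at most $k$ units. The discrepancy in (ii) is therefore at most $3\varepsilon+o(1)$. For (iii), the test function $\max(|g_v|^p,\varepsilon)$ gives the bound $\int|t|^pd\mu+2\varepsilon+o(1)$. Both bounds contradict the assumed failure. ∎

**Step 6.** *There is an even, $\pi$-periodic Borel function $\tau$, not constant (a.e.), such that every circuit in $\mathcal A_L$ with $N=1$, activation $\tau$ and no noise satisfies*

$$\Big|\int_0^1e^{i(F(x)-f_0(x))}dx\Big|\le\frac12 . \tag{6}$$

*Moreover, $\tau$ and the functions $\tau(2\tau^{\circ j}(t))$, $j\ge1$, belong to $L^p_{loc}$ for all $p<1$. Here $\tau^{\circ j}$ is the $j$-fold composition.*

Put $p_k=(k+1)/(k+2)$, and choose indices $\alpha_k\in(p_k,1)$. Start with $\tau_0=0$ and a stable $\rho_0$ of index $\alpha_0$ and large scale.

If $L=\infty$, the law of $F$ does not depend on $x$, so $D_0(\tau_0,\rho_0)=0$. If $L$ is finite, the last assertion of Step 2 allows us to silence every unit at a cost of $1/8$. Then $F$ is $\ell x$ plus a variable independent of $x$, and (2) gives $D_0(\tau_0,\rho_0)\le1/4$. We also take the scale so large that

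$$\int\min(1,|t-b|)\,\rho_0(t)\,dt\ge\frac12\qquad\text{for all real }b. \tag{7}$$

For $k\ge1$ choose $\varepsilon_k\le2^{-k}/20$. Then choose a stable $\rho_k$ of index $\alpha_k$, with scale so small that

$$\int|t|^{p_k}\rho_k(t)\,dt\le2^{-k},\qquad\|\rho_{k-1}*\rho_k-\rho_{k-1}\|_1\le\varepsilon_k/k .$$

Step 5, with $p=p_{k-1}$, gives $\tau_k=\tau_{k-1}+g_k$. By (i), $D_k(\tau_k,\rho_k)\le1/2$ for all $k$.

We impose one more condition on the $\varepsilon_k$. As $\mathcal C$ ranges over the $k$-separated circuits, the functions

$$|g_k(z_v)|^{p_{k-1}},\qquad\min\big(1,|y_v-\tau_k(z_v)-c_v|\big) \tag{8}$$

of $(x,y)$ are uniformly bounded and uniformly equicontinuous. Choose $\varepsilon_{k+1}\le\varepsilon_k/2$ so small that their integrals against two laws within $10\varepsilon_{k+1}$ of each other differ by at most $2^{-k}$.

Define $\tau=\sum_kg_k$ where the series converges absolutely, and $\tau=0$ elsewhere.

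Call a circuit with $N=1$ *reduced* if no argument is constant and no two arguments agree up to sign and a multiple of $\pi$. A reduced circuit $\mathcal C$ is $k$-separated for all large $k$. By (ii), the laws $P_k=P(\mathcal C;\tau_k,\rho_k)$ converge weakly to a law $P_\infty$, which for large $k$ is within $10\varepsilon_{k+1}$ of $P_k$. By (iii) and the condition on (8),

$$\int|g_k(z_v)|^{p_{k-1}}dP_\infty\le4\cdot2^{-k}\qquad\text{for large }k.$$

Each $g_k$ is bounded, so Hölder's inequality gives

$$\sum_k\int|g_k(z_v)|^p\,dP_\infty<\infty\qquad(0<p<1). \tag{9}$$

In particular $\tau_k(z_v)\to\tau(z_v)$ almost surely under $P_\infty$. The $P_\infty$-integral of the second function in (8) is at most $2\cdot2^{-k}$ for large $k$. Hence $y_v=\tau(z_v)+c_v$ almost surely, and $P_\infty$ is the law of the circuit without noise. Letting $k\to\infty$ proves (6) for reduced circuits of $\mathcal A_L$.

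If a circuit of $\mathcal A_L$ is not reduced, first make equal the arguments that agree up to sign and a multiple of $\pi$. Step 1 then gives a circuit of $\mathcal A_L$ with fewer units and the same output. Repeating this proves (6) in general.

The integrability assertions follow from (9), applied to the reduced circuit with arguments $\pi x,y_1,\dots,y_{j-1},2y_j$. Finally, the circuit with the single argument $x$ is $1$-separated, so for it $P_\infty$ is within $1/4$ of $P_0$. By (7), $\tau$ is not constant (a.e.). ∎

**Step 7.** *The required activation function exists.*

For $L=\infty$, take $\sigma=\tau$. It is periodic and non-constant, so it is not a polynomial. Its networks are circuits of $\mathcal A_\infty$.

For finite $L$, put

$$\zeta(t)=\tau\big(2\tau^{\circ(L-1)}(t)\big),\qquad\kappa(t)=2\cos t+\zeta\Big(\frac t2\Big)-\zeta\Big(\frac{t+\pi}2\Big),$$

$$\sigma(t)=t+\tau(t)+\kappa(t). \tag{10}$$

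By Step 6, $\sigma\in L^p_{loc}$ for all $p<1$. The function $\kappa$ is even, and $\kappa(t+\pi)=-\kappa(t)$. Hence, for every $t$,

$$2t=\sigma(t)-\sigma(-t),\qquad2\tau(t)=\sigma(t+\pi)+\sigma(-t)-\pi,\qquad2\kappa(t)=\sigma(t)-\sigma(t+\pi)+\pi .$$

The second identity shows that $\sigma$ is not a polynomial.

*Networks with $L$ layers.* Let $t=\mathbf w\cdot\mathbf x+\theta$. In each of the first $L-1$ layers, use two units to carry $t$, and four to iterate $\tau$ from the starting values $t/2$ and $(t+\pi)/2$. In layer $L$, use six units to compute $\kappa(t)$, $\zeta(t/2)$ and $\zeta((t+\pi)/2)$. A linear combination of these is $\cos t$. By the Stone–Weierstrass theorem, $\mathcal N_L$ approximates every continuous function uniformly on compact sets. It therefore approximates every measurable function in measure.

*Networks with fewer layers.* Take a network with one input and at most $L-1$ hidden layers, and expand each unit by (10).

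- The term $t$ is absorbed into later arguments and into $F$.
- The term $\tau(t)$ becomes a free unit.
- The term $\kappa(t)$ is the difference of the values of $\cos2s+\zeta(s)$ at $s=t/2$ and $s=(t+\pi)/2$. Each value is the output of a masked unit, whose chain consists of a free unit followed by relays.

No parent of a free unit is a relay. Along a sequence of free units, the number of the original layer increases strictly, so such a sequence has at most $L-1$ members. We have obtained a circuit of $\mathcal A_L$.

Thus, whether or not $L$ is finite, (6) shows that $f_0$ is not approximable on $(0,1)$ by networks with fewer than $L$ hidden layers.

*Other targets.* Suppose that these networks approximate an integrable $f$ on a ball in $\mathbb R^n$. Translation is continuous in $L^1$. So on a smaller ball, each mollification of $f$ is an $L^1$ limit of linear combinations of translates of $f$, and is approximable too.

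Let $L$ be finite, and suppose that $f$ is not affine (a.e.). Then some mollification has a non-zero second derivative in some direction on an open set. By Fubini's theorem, its restriction to almost every line in this direction is approximable there. We obtain a smooth function $f_1$ of one variable, approximable near $0$, with $f_1''(0)\ne0$. But, uniformly on $[0,1]$,

$$\delta^{-2}\big(f_1(\delta x)+f_1(-\delta x)-2f_1(0)\big)\longrightarrow f_1''(0)\,x^2\qquad(\delta\to0).$$

So $f_0$ is approximable, a contradiction.

For $L=\infty$ and non-constant $f$, use a first derivative and the quotient $\delta^{-1}(f_1(\delta x)-f_1(0))$ instead. All the linear combinations used involve affine copies of a single approximating network, so networks of different depths are never added. This completes the proof of Theorem 1. ∎

**Remark 1.** Step 5 uses Step 2 twice in order to avoid a circular choice. The number of units for which $g$ must imitate noise depends on the bound $T$ for $g$. The number of units for which clipping at $T$ matters depends only on $\tilde\tau$, $\rho$, $\varepsilon$ and $d$.

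**Remark 2.** For finite $L$, the expansion in Step 7 applies unchanged to networks whose connections skip layers. The negative assertion of Theorem 1(a) therefore holds for these networks as well.

### Proof of Proposition 2

Fix $k\ge1$. The $k$-th distributional derivative of $\sigma$ does not vanish on the given interval. Hence some mollification $\sigma_1$ is defined near a point $\theta$ and has $\sigma_1^{(k)}(\theta)\ne0$. Near $\theta$, it is an $L^1$ limit of linear combinations of translates of $\sigma$.

For a fixed ball and a fixed $\mathbf w$, the functions $\sigma_1(t\,\mathbf w\cdot\mathbf x+\theta)$ are therefore approximable by $\mathcal N_1$ when $|t|$ is small. Their $k$-th difference quotients at $t=0$ converge uniformly to $\sigma_1^{(k)}(\theta)(\mathbf w\cdot\mathbf x)^k$. These powers and the constants span the polynomials, which are dense in measure. ∎

### Proof of Proposition 3

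Repeat the construction with $f_0(x)=\beta\cos x$, where $\beta$ is an absolute constant for which (2) holds. Consider only circuits of $\mathcal A_L$ with at most $S=(2L+1)s$ units. This class is preserved by contraction, and it contains the expansions of the networks in question.

In place of stable densities, use smooth densities with compact support. Take $\rho_0$ so flat that translation by at most $1$ changes it by at most $1/(8S)$ in $L^1$. With $\tau_0=0$, every unit can then be silenced at a total cost of $1/8$, so $D_0\le1/4$. For $k\ge1$, let $\rho_k$ be supported in $[-2^{-k},2^{-k}]$.

In the proof of Step 5(i), take $\mu$ to have density $\rho_{k-1}$, let $T$ be the radius of its support, and keep all the blocks. Neither Step 2 nor clipping is needed, since the number of units is already bounded. We obtain $D_k(\tau_k,\rho_k)\le1/2$, with $|g_k|\le2^{1-k}$ for $k\ge2$.

Thus $\tau_k$ converges uniformly to a continuous $\tau$, and the noisy circuits converge to those without noise. So (6) holds for the restricted class.

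Define $\sigma$ by (10). It is continuous, and Step 7 gives the network that computes $\cos x$. If $F$ has fewer than $L$ hidden layers and at most $s$ hidden units, apply (6) to $\beta F$. Let $m$ be the measure of the subset of $[0,1]$ where $|F(x)-\cos x|>1/(4\beta)$. Then

$$\frac12\le\Big|1-\int_0^1e^{i\beta(F(x)-\cos x)}dx\Big|\le\frac14+2m .$$

Hence $m\ge1/8$, and we may take $c=1/(4\beta)$. ∎

## 7 References

Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals, and Systems*, **2**, 303–314.

de Leeuw, K. (1976). The failure of spectral analysis in $L^p$ for $0<p<1$. *Bulletin of the American Mathematical Society*, **82**, 111–114.

Eldan, R. and Shamir, O. (2016). The power of depth for feedforward neural networks. In *Conference on Learning Theory*, 907–940.

Frieze, A. and Jerrum, M. (1997). Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. *Algorithmica*, **18**, 67–81.

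Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks*, **4**, 251–257.

Hornik, K. (1993). Some new results on neural network approximation. *Neural Networks*, **6**, 1069–1072.

Hornik, K., Stinchcombe, M. and White, H. (1989). Multilayer feedforward networks are universal approximators. *Neural Networks*, **2**, 359–366.

Leshno, M., Lin, V.Ya., Pinkus, A. and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, **6**, 861–867. Also working paper IS-92-13, New York University, 1992.

Nazarov, F.L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, **5**(4), 3–66.

Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica*, **8**, 143–195.

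Salem, R. and Zygmund, A. (1947). On lacunary trigonometric series. *Proceedings of the National Academy of Sciences*, **33**, 333–338.

Schneider, C. and Probst, S. (2025). Improved universal approximation with neural networks studied via affine-invariant subspaces of $L_2(\mathbb R^n)$. arXiv:2504.02445.

Telgarsky, M. (2016). Benefits of depth in neural networks. In *Conference on Learning Theory*, 1517–1539.

van Nuland, T.D.H. (2024). Noncompact uniform universal approximation. *Neural Networks*, **173**. arXiv:2308.03812.

Voigtlaender, F. (2023). The universal approximation theorem for complex-valued neural networks. *Applied and Computational Harmonic Analysis*, **64**, 33–61.

Wang, M.-X. and Qu, Y. (2019). Approximation capabilities of neural networks on unbounded domains. arXiv:1910.09293.
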